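# CONVERGENCE RATES OF THE DISCRETE LOG-CONCAVE MAXIMUM LIKELIHOOD ESTIMATOR IN HIGHER DIMENSIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Jankowski and Tian (2018) introduced the maximum likelihood estimator of a log-concave probability mass function on $\mathbb Z^d$ and gave a consistency theorem for it. We determine how fast the estimator converges. For every fixed log-concave distribution other than a point mass, in any dimension and with any support, the expected $l_k$ error has exact order $n^{-1/2}$ for $1\le k\le\infty$. Under strict log-concavity the estimator has a Gaussian limit in $l_1$. Under misspecification, a finite mean suffices for convergence to the projection onto the closure of the class. If all moments are finite, the error is $o(n^{-1/4+\varepsilon})$ for every $\varepsilon>0$. When $d\ge2$, no estimator of the projection attains an exponent better than $1/4$ at all distributions with exponential tails.

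*Key words and phrases:* Kullback-Leibler projection, lattice distribution, log-concave, misspecification, rate of convergence, shape constraints.

## 1. Introduction

### 1.1. Earlier work

Jankowski and Tian (2018) defined the extendible-log-concave (eLC) probability mass functions (PMFs) on $\mathbb Z^d$ and studied the maximum likelihood estimator (MLE) over this class. Their main result, Theorem 4, states that the MLE converges almost surely to the Kullback-Leibler projection of the true PMF, in the $l_k$ and Hellinger distances. It assumes a finite mean, a finite entropy, and a support with closed convex hull. It gives no rate.

More is known for $d=1$. Balabdaoui et al. (2013) found pointwise $\sqrt n$ limits for log-concave PMFs with one-sided support, at points lying between two knots at a finite distance. This excludes the geometric distribution. Their Hellinger rate, and their limits under misspecification, require a bounded support. For monotone PMFs, $\sqrt n$ limits in $l_k$ are due to Jankowski and Wellner (2009).

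For densities on $\mathbb R^d$, consistency under misspecification was proved by Cule and Samworth (2010) and Dümbgen, Samworth and Schuhmacher (2011). Barber and Samworth (2021) obtained rates by showing that the log-concave projection is locally Hölder continuous of order $1/4$, from the Wasserstein to the Hellinger distance. On $\mathbb Z^d$ with $d>1$, Pafis (2026) recently proved that eLC PMFs have exponential tails. With a likelihood comparison, this gives the parametric rate in the correctly specified model up to a factor $(\log n)^{d/2}$.

### 1.2. Results

We show that this factor can be necessary in the Hellinger distance, but that it is absent in every $l_k$ distance, for every log-concave PMF (Theorem 5). The reason is a deterministic inequality: the projection satisfies a Lipschitz bound at each log-concave PMF, in weighted $l_1$ norms (Theorem 2). For strictly log-concave PMFs we also obtain the limiting distribution (Corollary 1).

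Misspecification changes the exponent. If all moments are finite, the error is at most $n^{-1/4+o(1)}$ (Theorem 6). For $d\ge2$ the exponent $1/4$ cannot be improved by any estimator, even in $l_\infty$ and even for fixed distributions with exponential tails (Theorem 7).

We also remove the entropy and closedness assumptions from the consistency theorem (Theorem 4). For this the projection must be taken onto the closure of the eLC class, a correction that is needed under the original assumptions as well. The estimator itself is unchanged.

Section 2 treats the class, Section 3 the deterministic properties of the MLE, and Section 4 the asymptotics. Proofs are in the appendices.

## 2. Discrete Log-Concavity and Projections

We write $\|z\|$ for the maximum norm and $\langle q,f\rangle=\sum_zq(z)f(z)$, with $0\cdot\infty=0$. The distance in the $l_k$ norm is $l_k(p,q)$, and $h^2(p,q)=\frac12\sum(\sqrt p-\sqrt q)^2$. Thus $l_\infty\le l_k\le l_1\le2\sqrt2\,h$ and $h^2\le l_1/2$. The Kullback-Leibler divergence is $\mathrm{KL}(q\|p)=\langle q,\log(q/p)\rangle$.

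Let $\mathcal P_0$ be the eLC class. By Murota and Shioura (2001, Lemma 2.3), it consists of the PMFs whose logarithm has a closed concave extension to $\mathbb R^d$.

**Definition 1.** *A **representation** of $x\in\mathbb Z^d$ is a finitely supported PMF $\lambda$ on $\mathbb Z^d$ with mean $x$. A function $\varphi:\mathbb Z^d\to[-\infty,\infty)$ is **concave** if $\varphi(x)\ge\langle\lambda,\varphi\rangle$ for every $x$ and every representation $\lambda$ of $x$. The representation is **tight** for $\varphi$ if equality holds. The class of **log-concave** PMFs, those with concave logarithm, is denoted by $\mathcal P$.*

**Proposition 1.**

1. *$\mathcal P$ is the set of PMFs that are pointwise limits of members of $\mathcal P_0$. Its finitely supported members belong to $\mathcal P_0$.*
2. *Every $p\in\mathcal P$ has exponential tails: $p(z)\le e^{b-a\|z\|}$ for some $a>0$ and $b\in\mathbb R$.*

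For eLC PMFs with full-dimensional support, part 2 is contained in Theorem 1.1 of Pafis (2026).

### 2.1. Why the class must be closed

Let $q(k,y)\propto(2+y)^{-k}$ on $\{0,1,2,\dots\}\times\{0,1\}$. Its support has a closed convex hull, and its mean and entropy are finite. The row $y=0$ forces every affine majorant of $\log q$ to have slope at least $-\log2$ in $k$. At $(1,1)$ such a majorant is therefore at least $\log q(0,1)-\log2$, which exceeds $\log q(1,1)$. Hence $q\notin\mathcal P_0$.

On the same support, the PMFs
$$p_m(k,y)\propto2^{-k}(2/3)^{(k-m(1-y))_+}$$
belong to $\mathcal P_0$, and $\mathrm{KL}(q\|p_m)\to0$. So $q$ has no projection onto $\mathcal P_0$. Theorems 1, 2 and 4 of Jankowski and Tian (2018) therefore need $\mathcal P$ in place of $\mathcal P_0$.

### 2.2. The projection

**Theorem 1.** *If the PMF $q$ has a finite mean, then $\langle q,\log p\rangle$ has a unique maximizer $\Pi q$ over $p\in\mathcal P$. If the maximum over $\mathcal P_0$ is attained, it is attained at $\Pi q$.*

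A finite mean implies a finite entropy, by comparison with $p\propto e^{-\|z\|}$, so $\Pi q$ minimizes $\mathrm{KL}(q\|p)$. Without a finite mean, $\langle q,\log p\rangle=-\infty$ for all $p\in\mathcal P$, by Proposition 1.

## 3. Maximum Likelihood Estimation

Let $X_1,X_2,\dots$ be independent with PMF $p_0$, and let $\overline p_n$ be the empirical PMF of the first $n$. The MLE is $\widehat p_n=\Pi\overline p_n$. It has finite support, so it coincides with the eLC MLE.

The first part of the next lemma is the usual first-order condition; compare Lemma 3 of Jankowski and Tian (2018). The second part supplies test functions that need not be convex. A function on a subset of $\mathbb Z^d$ is called concave if its extension by $-\infty$ is concave.

**Lemma 1.** *Let $q$ have finite support, and let $V$ be the set of lattice points in the convex hull of that support. Then $\widehat p=\Pi q=e^{\widehat\varphi}$ has support $V$, and the following hold for $f:V\to\mathbb R$.*

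1. *If $\widehat\varphi-\varepsilon f$ is concave for some $\varepsilon>0$, then $\langle\widehat p,f\rangle\le\langle q,f\rangle$. This applies to convex $f$, to $f=\pm\widehat\varphi$, and to $f=(\widehat\varphi-t)_+$ for $t\in\mathbb R$.*
2. *For $x\in V$, let $f^\circ(x)$ be the minimum of $\langle\lambda,f\rangle$ over the representations of $x$ that are tight for $\widehat\varphi$. The minimum is attained by a representation with affinely independent support, and $\langle\widehat p,f^\circ\rangle\le\langle q,f^\circ\rangle$.*

### 3.1. Stability at a log-concave distribution

**Theorem 2.** *Let $p\in\mathcal P$ have support $\mathcal S$, and let $0\le\beta<\alpha<1/2$. There is a constant $C=C(p,\alpha,\beta)$ such that every PMF $q$ supported on a finite subset of $\mathcal S$ satisfies*
$$\sum_{z\in\mathcal S}\frac{(\Pi q-p)_+(z)}{p(z)^{\beta}}\le C\sum_{z\in\mathcal S}\frac{(q-p)_+(z)}{p(z)^{\alpha}}.$$

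For $\beta=0$ the left side is $l_1(\Pi q,p)/2$. Since $\alpha<1/2$, the weights on the right are small enough for the sampling errors, which have size $\sqrt{p(z)/n}$, to remain summable.

### 3.2. Stability at an arbitrary distribution

**Theorem 3.** *Let $q,q'$ be PMFs with finite means, and put*
$$\Delta=\sum_z(1+\|z\|)|q(z)-q'(z)|,\qquad\tau(R)=\sum_{\|z\|>R}(1+\|z\|)q(z).$$
*There is a constant $C_d$, depending only on $d$, such that for every integer $R\ge1$ and every $T\ge1$,*
$$h^2(\Pi q,\Pi q')\le C_dR^d\big[T\{\Delta+\tau(R)\}+e^{-T}\big].$$

The proof follows the scheme of Barber and Samworth (2021), who compare two projections through the Lipschitz majorants of Dümbgen, Samworth and Schuhmacher (2011). On a bounded part of the lattice, such an approximation can be made exponentially accurate.

## 4. Asymptotic Properties

Write $\widehat p_0=\Pi p_0$.

**Theorem 4.** *If $p_0$ has a finite mean, then $\widehat p_n\to\widehat p_0$ almost surely, in $h$ and in $l_k$ for all $1\le k\le\infty$.*

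### 4.1. The correctly specified model

**Theorem 5.** *Let $p_0\in\mathcal P$ not be a point mass, and let $1\le k\le\infty$.*

1. *There are constants $0<c<C<\infty$, depending on $p_0$, such that for all large $n$,*
$$cn^{-1/2}\le\mathbb E\,l_k(\widehat p_n,p_0)\le Cn^{-1/2}.$$
2. *Almost surely,*
$$0<\limsup_{n\to\infty}\sqrt{\frac n{\log\log n}}\;l_k(\widehat p_n,p_0)<\infty.$$
3. *$\mathbb E\,h^2(\widehat p_n,p_0)=O((\log n)^d/n)$. This is the exact order for the eLC PMF $p_0(z)\propto\exp\{-\sum_i(1+z_i^2)^{1/2}\}$.*

Call $p_0\in\mathcal P$ **strictly log-concave** if, for each $z$ in its support, there is a $c_z>0$ such that both functions $\log p_0\pm c_z1_{\{z\}}$ are concave.

**Corollary 1.** *If $p_0$ is strictly log-concave, then $\sqrt n\,\mathbb E\,l_1(\widehat p_n,\overline p_n)\to0$. Consequently, $\sqrt n(\widehat p_n-p_0)$ converges in distribution in $l_1$ to the centered Gaussian process with covariance $p_0(x)1\{x=y\}-p_0(x)p_0(y)$.*

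**Remark 1 (Examples).** A PMF in $\mathcal P$ is strictly log-concave if its logarithm agrees on the support with a $C^2$ function having negative definite Hessian on an open convex set containing the support (Lemma C.2). This covers the discrete Gaussian, the multinomial, and products of Poisson distributions and negative binomial distributions with shape parameter above one. In particular, it covers both simulation scenarios of Jankowski and Tian (2018).

**Remark 2 (Scope).** Theorem 5 concerns a fixed $p_0$ and is not a minimax statement over $\mathcal P$. Without strict log-concavity we determine the rate, but we do not prove that a limiting distribution exists.

### 4.2. The misspecified model

**Theorem 6.** *If all moments of $p_0$ are finite, then $h(\widehat p_n,\widehat p_0)=o(n^{-1/4+\varepsilon})$ almost surely, for every $\varepsilon>0$. If $p_0$ has exponential tails, then*
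$$\mathbb E\,h^2(\widehat p_n,\widehat p_0)=O\big(n^{-1/2}(\log n)^{d+1}\big).$$
*Both statements also hold with any $l_k$ in place of $h$.*

**Theorem 7.** *Let $d\ge2$ and $\varepsilon>0$, and let $\widetilde p_n$ be any sequence of estimators. There is a PMF $p_0$ on $\mathbb Z^d$, with exponential tails and with $\widehat p_0\in\mathcal P_0$, such that*
$$\limsup_{n\to\infty}\mathbb P\big\{l_\infty(\widetilde p_n,\widehat p_0)\ge n^{-1/4-\varepsilon}\big\}\ge\frac12.$$

Thus, for $d\ge2$, the MLE attains the best exponent available over distributions with exponential tails, or with all moments finite, in every distance of Theorem 4.

The construction uses chains of triangles on which $\log\widehat p_0$ is affine, and each triangle acts as a lever with ratio two. Up to small exponential factors, a change of $4^{-K}$ in $p_0$ at the ends of a chain changes $\widehat p_0$ by $2^{-K}$ at a distance of $K$ triangles.

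## Appendix A. The Projection and Consistency

**Proof of Proposition 1.** Clearly $\mathcal P_0\subset\mathcal P$, and the inequalities $p(x)\ge\prod_vp(v)^{\lambda(v)}$ survive pointwise limits. If $p=e^\varphi\in\mathcal P$ has finite support, then
$$x\mapsto\max\{\langle\lambda,\varphi\rangle:\lambda\text{ is a PMF on the support of }p\text{ with mean }x\}$$
is a polyhedral concave extension of $\varphi$, so $p\in\mathcal P_0$. Every member of $\mathcal P$ is the limit of its normalized restrictions to cubes. This proves part 1.

For part 2 we take midpoints within parity classes, a device that also appears in Pafis (2026). Choose a support point $z_c$ in each class $c$ modulo $2\mathbb Z^d$ that meets the support. Put $\rho=\max_c\|z_c\|$ and $\psi=\min_c\varphi(z_c)-\varphi$. As $p$ is summable, there is an $r\ge1$ with $\psi(z)\ge1$ for $\|z\|\ge r$.

If $z$ is a support point in class $c$, then $z'=(z+z_c)/2$ is a support point with
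$$\psi(z')\le\psi(z)/2,\qquad\|z'\|+\rho\ge(\|z\|+\rho)/2.$$
For $\|z\|\ge r$, iterate this map $k$ times, where $k$ is the largest integer with $\|z\|+\rho\ge2^k(r+\rho)$. The resulting point has norm at least $r$. Hence $\psi(z)\ge2^k\ge\|z\|/\{2(r+\rho)\}$. ∎

Suppose that $q$ has a finite mean and that $e^\varphi$ maximizes $\langle q,\log p\rangle$ over $\mathcal P$. The maximum is finite, since $p\propto e^{-\|z\|}$ is a competitor. For concave $\psi$ with $\sum e^\psi<\infty$ and $\langle q,\psi\rangle>-\infty$, we claim that
$$\sum_z\big(e^{\varphi/2}-e^{\psi/2}\big)^2\le\delta_q(\psi):=\langle q,\varphi-\psi\rangle+\sum_ze^\psi-1.\tag{A.1}$$
Indeed, put $A=\sum e^{(\varphi+\psi)/2}$. Comparing $e^\varphi$ with $e^{(\varphi+\psi)/2}/A\in\mathcal P$ gives $\langle q,\varphi-\psi\rangle\ge-2\log A\ge2-2A$, which is (A.1). In particular, there is at most one maximizer.

**Proof of Lemma 1.** Restricting a competitor to $V$ and normalizing can only increase its likelihood. The members of $\mathcal P$ supported in $V$ form a compact set, so a maximizer exists. It is positive on the support of $q$, and hence on $V$ by concavity.

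For part 1, differentiate $\langle q,\widehat\varphi-sf\rangle-\log\sum_Ve^{\widehat\varphi-sf}$ at $s=0+$. The last example is allowed because $\widehat\varphi-(\widehat\varphi-t)_+=\min(\widehat\varphi,t)$.

For part 2, the representations of $x$ supported in $V$ form a polytope whose vertices have affinely independent supports. The tight representations form the face on which $\langle\lambda,\widehat\varphi\rangle$ is largest. This proves the first assertion. There are finitely many points $x$ and finitely many vertices, so for small $\varepsilon>0$,
$$\max_\lambda\langle\lambda,\widehat\varphi-\varepsilon f\rangle=\widehat\varphi(x)-\varepsilon f^\circ(x)\quad\text{for all }x\in V,$$
where the maximum is over the whole polytope. The left side is concave in $x$, since representations can be mixed. Now apply part 1 to $f^\circ$. ∎

**Proof of Theorems 1 and 4.** Take $q=p_0$. Let $L$ be the supremum of $\langle q,\log p\rangle$ over $\mathcal P$, and let $p^{(m)}$ be a maximizing sequence with finite values. Work on the almost sure event on which $\overline p_n\to q$ pointwise, $\langle\overline p_n,\|\cdot\|\rangle$ is bounded, and $\langle\overline p_n,\log p^{(m)}\rangle\to\langle q,\log p^{(m)}\rangle$ for every $m$.

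By Lemma 1, $\langle\widehat p_n,\|\cdot\|\rangle$ is bounded. Hence every subsequence of $(\widehat p_n)$ has a further subsequence converging in $l_1$ to some $p\in\mathcal P$. Since $\log\widehat p_n\le0$, Fatou's lemma gives, along this subsequence,
$$\langle q,\log p\rangle\ge\limsup\langle\overline p_n,\log\widehat p_n\rangle\ge\sup_m\langle q,\log p^{(m)}\rangle=L.$$
So $p$ is a maximizer. It is unique by (A.1), and therefore the whole sequence converges to it.

Finally, suppose that $p=e^\varphi$ is a maximizer over $\mathcal P_0$. We differentiate as in Lemma 1, which Proposition 1 justifies. This gives $\langle p,\varphi\rangle=\langle q,\varphi\rangle$, and $\langle p,f\rangle\le\langle q,f\rangle$ for all Lipschitz convex $f$ on $\mathbb R^d$. By the theorem of Strassen (1965), the latter property yields random vectors $Y\sim p$ and $X\sim q$ with $\mathbb E(X\mid Y)=Y$.

Let $\psi=\log\Pi q$. In finite dimensions, the mean of a random vector lies in the convex hull of its set of values. Applying this to $(X,\psi(X))$ given $Y$ shows that $\mathbb E\{\psi(X)\mid Y\}\le\psi(Y)$. Thus
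$$\langle q,\psi\rangle\le\langle p,\psi\rangle\le\langle p,\varphi\rangle=\langle q,\varphi\rangle,$$
and $p=\Pi q$. ∎

## Appendix B. The Stability Inequalities

**Proof of Theorem 2.** Put $\theta=(1-\beta)/\alpha>1$. Since $\beta(1-\beta)<\alpha(1-\alpha)$, we can choose $\gamma>0$ with
$$\beta+\gamma\le\alpha,\qquad(\beta+\gamma)\theta\le1-\alpha-2\gamma.\tag{B.1}$$
By Proposition 1, $M=\sum_{\mathcal S}p^\gamma$ is finite.

*Step 1: weights in lattice simplices.* Let $x=\sum_i\lambda_iv_i$ be a lattice point, where the $v_i\in\mathcal S$ are affinely independent and the $\lambda_i$ are positive with sum one. By Cramer's rule, the $\lambda_i$ have a common integer denominator that is at most $d!(2R)^d$, where $R=\max(1,\max_i\|v_i\|)$. If $m=\min_ip(v_i)$, then $R\le C\{1+\log(1/m)\}$ by Proposition 1. Hence there is a $c=c(p,\gamma)>0$ with
$$\lambda_i\ge cm^\gamma\quad\text{for all }i.\tag{B.2}$$
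As $\theta>1$, we can fix $K=K(p,\alpha,\beta)$ so large that
$$cK\ge1,\qquad(cK)^{-\theta}\le\frac c{2KM}.\tag{B.3}$$

*Step 2: the test function.* Use the notation of Lemma 1, and note that $V\subset\mathcal S$. Put $D=\widehat p-p$ and $U=\sum_{\mathcal S}p^{-\beta}D_+$. Then $U$ is finite, and we may assume it is positive. Define
$$B=\Big\{z\in V:D(z)\le-\frac{U\,p(z)^{\alpha+\gamma}}{2KM}\Big\},\qquad f=Kp^{-\alpha}1_{V\setminus B}.$$
The point mass at $x$ is a tight representation of $x$, so $0\le f^\circ\le f$. We claim that
$$f^\circ(x)\ge p(x)^{-\beta}\quad\text{whenever }D(x)>0.\tag{B.4}$$

Suppose this fails at $x$. Let $x=\sum_i\lambda_iv_i$ be a tight representation attaining $f^\circ(x)$, with positive weights and affinely independent $v_i$. Number the points so that $m=p(v_0)=\min_ip(v_i)$. Log-concavity gives $p(x)\ge m$. Tightness for $\widehat\varphi$ and concavity of $\log p$ give
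$$0<\log\frac{\widehat p(x)}{p(x)}\le\sum_i\lambda_i\log\frac{\widehat p(v_i)}{p(v_i)}\le\sum_i\lambda_i\frac{D(v_i)}{p(v_i)}.\tag{B.5}$$

If $v_i\notin B$, then (B.2) gives $cm^\gamma Kp(v_i)^{-\alpha}\le f^\circ(x)<m^{-\beta}$, that is,
$$p(v_i)^{-\alpha}<(cK)^{-1}m^{-\beta-\gamma}.\tag{B.6}$$
By (B.1) and (B.3), this is impossible for $i=0$. So $v_0\in B$, and
$$\lambda_0\frac{D(v_0)}{p(v_0)}\le-\frac c{2KM}\,U\,m^{\alpha+2\gamma-1}.$$
Any other points of $B$ contribute negative terms to (B.5). For $v_i\notin B$, the definition of $U$, together with (B.6) and (B.1), gives
$$\frac{D(v_i)}{p(v_i)}\le Up(v_i)^{\beta-1}=U\{p(v_i)^{-\alpha}\}^\theta\le(cK)^{-\theta}\,U\,m^{\alpha+2\gamma-1}.$$
By (B.3), the right side of (B.5) is at most zero. This contradiction proves (B.4).

*Step 3: conclusion.* The function $f^\circ$ vanishes on $B$. On $V\setminus B$ we have $D_-f^\circ\le Up^\gamma/(2M)$. With (B.4), this gives $\sum_VDf^\circ\ge U-U/2$. By Lemma 1,
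$$\frac U2\le\sum_V(\widehat p-p)f^\circ\le\sum_V(q-p)f^\circ\le K\sum_{\mathcal S}p^{-\alpha}(q-p)_+.\qquad∎$$

**Proof of Theorem 3.** Constants here depend only on $d$. Write $\Pi q=e^\varphi$. Let $Q=\{z\in\mathbb Z^d:\|z\|\le R\}$, and let $S$ be the subset of $Q$ on which $\varphi$ is finite. For $x\in Q$, put $a_x=\max\{\varphi(x),-T\}$ and consider the following system in $b\in\mathbb R^d$:
$$b^T(y-x)\ge\varphi(y)-a_x,\qquad y\in S.$$
It is solvable. If $x$ lies in the convex hull of $S$, then $x\in S$, and we take a supergradient of the polyhedral extension of $\varphi|_S$. Otherwise we take a large multiple of a separating vector.

Let $b_x$ be the solution of least Euclidean norm. By the Kuhn-Tucker conditions and Carathéodory's theorem for cones, $b_x=\sum_i\mu_i(y_i-x)$, where $\mu_i\ge0$ and the $y_i-x$ are linearly independent and correspond to active constraints. Cramer's rule gives $\mu_i\le CR^{d-1}\|b_x\|_2$. The right sides of the system are at most $T$, so $\|b_x\|_2^2\le T\sum_i\mu_i$. Hence $\|b_x\|_2\le CTR^{d-1}$.

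The concave function
$$\psi(z)=\min\Big[0,\ \min_{x\in Q}\{a_x+b_x^T(z-x)\}\Big]-T(\|z\|-R)_+$$
satisfies $\varphi\le\psi\le\max(\varphi,-T)$ on $Q$. It also satisfies
$$|\psi(z)|\le CTR^d(1+\|z\|),\qquad\sum_ze^{\psi(z)}\le1+CR^de^{-T}.$$
It follows that $\delta_q(\psi)\le CR^d\{T\tau(R)+e^{-T}\}$.

The same construction for $q'$ gives a function $\psi'$, and the same bound for $\delta_{q'}(\psi')$ with $\tau(R)+\Delta$ in place of $\tau(R)$. By definition,
$$\delta_q(\psi')+\delta_{q'}(\psi)=\delta_q(\psi)+\delta_{q'}(\psi')+\langle q-q',\psi-\psi'\rangle.$$
The last term is at most $CTR^d\Delta$, and $\delta_{q'}(\psi)\ge0$. This bounds $\delta_q(\psi')$. Finally, (A.1) and the triangle inequality give $h^2(\Pi q,\Pi q')\le\delta_q(\psi')+\delta_{q'}(\psi')$. ∎

## Appendix C. Rates for the MLE

Put $W_n=\overline p_n-p_0$. Sums in this appendix run over the support $\mathcal S$ of $p_0$.

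**Lemma C.1.** *If $w\ge0$ and $A=\sum w\sqrt{p_0}<\infty$, then $\mathbb E\sum w|W_n|\le A/\sqrt n$, and $\sum w|W_n|=O(\sqrt{n^{-1}\log\log n})$ almost surely.*

**Proof.** The first claim follows from $\mathbb EW_n(z)^2\le p_0(z)/n$. For the second,
$$\Big(\sum w|W_n|\Big)^2\le A\sum wp_0^{-1/2}W_n^2.$$
The last sum is a squared Hilbert norm, in which $1_{\{X_1\}}$ has second moment $A$. Partial sums of independent, identically distributed, centered and square integrable vectors in a separable Hilbert space are almost surely $O(\sqrt{n\log\log n})$ (Ledoux and Talagrand (1991, Chapter 8)). ∎

**Lemma C.2.** *Let $p_0\in\mathcal P$, and let $\log p_0$ agree on $\mathcal S$ with a concave $C^2$ function $\Phi$ on an open convex set containing $\mathcal S$. Suppose that $\nabla^2\Phi\le-\kappa I$ on the Euclidean ball of radius $r\le1$ about $z\in\mathcal S$. Then $\log p_0\pm c_z1_{\{z\}}$ are concave, with $c_z=\kappa r^2/2$.*

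**Proof.** Let $G(x,v)=\Phi(x)+\nabla\Phi(x)^T(v-x)-\Phi(v)\ge0$. By Taylor's formula with integral remainder, $G(z,v)$ and $G(v,z)$ are both at least $c_z$ for $v\in\mathcal S\setminus\{z\}$. For a representation $\lambda$ of $x$ supported in $\mathcal S$, it follows that
$$\Phi(x)-\langle\lambda,\Phi\rangle=\sum_v\lambda(v)G(x,v)\ge c_z|1_{\{z\}}(x)-\lambda(z)|.\qquad∎$$

**Proof of Theorem 5.** Write $p_0=e^\varphi$ and $\widehat p_n=e^{\widehat\varphi_n}$. Theorem 2, with $\beta=0$ and $\alpha=1/4$, gives
$$l_1(\widehat p_n,p_0)\le C\sum p_0^{-1/4}|W_n|.$$
Since $\sum p_0^{1/4}<\infty$, Lemma C.1 gives the upper bounds in parts 1 and 2.

For the lower bounds we choose test functions $f_n$ and a limit $f$. If $\varphi$ is not constant on $\mathcal S$, fix $t<\max\varphi$ and put $f=(\varphi-t)_+$ and $f_n=(\widehat\varphi_n-t)_+$. By Theorem 4, almost surely $f_n\to f$ pointwise, and eventually $f_n$ vanishes outside the finite set $F=\{p_0>e^t/2\}$. If $\varphi$ is constant on $\mathcal S$, then $F=\mathcal S$ is finite, and we let $f_n=f$ be a coordinate function that is not constant on $\mathcal S$.

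In both cases $f(X_1)$ has positive variance. Lemma 1 gives, almost surely for all large $n$,
$$-\langle W_n,f_n\rangle\le\langle p_0-\widehat p_n,f_n\rangle\le C\,l_\infty(\widehat p_n,p_0).$$
The left side is $-\langle W_n,f\rangle+o(1)\sum_F|W_n|$. The central limit theorem and the law of the iterated logarithm now give the two lower bounds.

For part 3, let $\kappa_n=\mathrm{KL}(\overline p_n\|p_0)$. By (A.1),
$$2h^2(\widehat p_n,p_0)\le\langle\overline p_n,\widehat\varphi_n-\varphi\rangle\le\kappa_n.\tag{C.1}$$
Write $p=p_0(z)$ and let $Y\sim\mathrm{Bin}(n-1,p)$. The contribution of $z$ to $\mathbb E\kappa_n$ is
$$p\,\mathbb E\log\frac{1+Y}{np}\le p\log\Big(1+\frac1{np}\Big)\le\min\Big(\frac1n,\sqrt{\frac pn}\Big).$$
Splitting the sum at $\|z\|=C\log n$ and using Proposition 1 gives $\mathbb E\kappa_n=O((\log n)^d/n)$.

To prove sharpness, let $\nu_n=\overline p_n-\widehat p_n$. Lemma 1 gives $\langle\nu_n,\widehat\varphi_n\rangle=0$. So, by (C.1),
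$$\langle\nu_n,-\varphi\rangle=\langle\overline p_n,\widehat\varphi_n-\varphi\rangle-\mathrm{KL}(\widehat p_n\|p_0)\le\kappa_n.\tag{C.2}$$
If $\varphi\pm c_z1_{\{z\}}$ are concave, Lemma 1 also gives $\langle\nu_n,\varphi\pm c_z1_{\{z\}}\rangle\le0$. Hence
$$|\nu_n(z)|\le\kappa_n/c_z.\tag{C.3}$$

For the stated example, Lemma C.2 allows $c_z=c(1+\|z\|)^{-3}$. Consider the points with $\|z\|\le(\log n)/(4d)$. For large $n$ they satisfy $p=p_0(z)\ge n^{-1/2}$. By the Berry-Esseen theorem, the probability that $W_n(z)\le-\sqrt{p/n}$ is bounded away from zero, uniformly over these points. Also $\mathbb E|\nu_n(z)|=O((\log n)^{d+3}/n)=o(\sqrt{p/n})$ uniformly.

So, with probability bounded away from zero, $p-\widehat p_n(z)\ge\frac12\sqrt{p/n}$. On that event, $\{\sqrt p-\sqrt{\widehat p_n(z)}\}^2\ge1/(16n)$. Summing over these points gives $\mathbb Eh^2\ge c(\log n)^d/n$. ∎

**Proof of Corollary 1.** By (C.3), $\sqrt n\,\mathbb E|\nu_n(z)|\to0$ for each $z$. It remains to control the tails. Let $D_n=\widehat p_n-p_0=W_n-\nu_n$. Using $|D_n|=2(D_n)_+-D_n$, $|\varphi|=-\varphi$ and (C.2), we get
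$$\sum|D_n||\varphi|\le2\sum(D_n)_+|\varphi|+\sum|W_n||\varphi|+\kappa_n.$$
Now $|\varphi|\le8p_0^{-1/8}$. By Theorem 2 with $(\beta,\alpha)=(1/8,1/4)$ and Lemma C.1, the right side has expectation $O(n^{-1/2})$. Thus $\sqrt n\,\mathbb E\sum|\nu_n||\varphi|$ is bounded. Since $|\varphi(z)|\to\infty$ as $\|z\|\to\infty$, the first claim follows.

Finally, $\sqrt nW_n$ converges in $l_1$ to the stated process, by the finite-dimensional central limit theorem and the bound $\sqrt n\,\mathbb E\sum_{\|z\|>R}|W_n|\le\sum_{\|z\|>R}\sqrt{p_0}$. ∎

**Proof of Theorem 6.** Apply Theorem 3 with $q=p_0$, $q'=\overline p_n$ and $T=\log n$. If all moments are finite, then $\sum(1+\|z\|)\sqrt{p_0}<\infty$, so Lemma C.1 applies to $\Delta$. For any $\eta>0$, the choice $R=\lceil n^\eta\rceil$ gives $\tau(R)=O(1/n)$. Hence $h^2=O(n^{d\eta-1/2}\log^2n)$ almost surely, and $\eta$ is arbitrary. Under exponential tails, take $R=\lceil C\log n\rceil$ with $C$ large, and then take expectations. ∎

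## Appendix D. The Lower Bound

We prove Theorem 7 for $d=2$. For $d>2$, place the same construction in a coordinate plane. Fix an integer $R\ge42$ with $16/R<\varepsilon$. Constants $c,C>0$ depend only on $R$, and $\operatorname{dist}$ denotes distance in the $l_1$ norm of $\mathbb R^2$.

### D.1. A chain of triangles

For an integer $K\ge1$, let $Q=[-3K,3K]\times[0,R]$ and $v_k=(3k,R)$. For $-K\le k<K$, put $s_k=1$ if $k\ge0$ and $s_k=2$ if $k<0$. Let $T_k$ be the triangle with vertices $v_k$, $v_{k+1}$ and $a_k=(3k+s_k,0)$. Of $v_k$ and $v_{k+1}$, the one nearer to $v_0$ is the *inner* vertex and the other is the *outer* vertex.

The *spine* of $T_k$ consists of the points $z_{k,i}=(3k+s_k,i)$, $0\le i\le R$. The barycentric weights of $z_{k,i}$ on $a_k$, the inner vertex and the outer vertex are
$$1-\frac iR,\qquad\frac{2i}{3R},\qquad\frac i{3R}.\tag{D.1}$$
Every lattice point of $T_k$ outside its spine has height at least $R/2$.

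Call $g:\mathbb Z^2\to\mathbb R$ *admissible* if it vanishes outside the triangles and agrees on each $T_k$ with an affine function $g_k$.

**Lemma D.1.** *There is a function $\Theta$ on $\mathbb Z^2$ with the following properties.*

1. *$\Theta$ is affine on each $T_k$.*
2. *$0\le\Theta\le1/2$ on $Q$, and $\Theta=\operatorname{dist}(\cdot,Q)-1/2$ outside $Q$.*
3. *For every admissible $g$ with $|g|\le cK^{-2}$, the function $\Theta+g$ extends to a convex function from $\mathbb R^2$ to $[-1/2,\infty)$.*

**Proof.** Put $L_k(x)=kx-3k(k+1)/2$ and
$$e_k(x,y)=\max\{y-R,\ R(3k-x)+s_k(R-y),\ R(x-3k-3)+(3-s_k)(R-y)\}.$$
Then $T_k=\{e_k\le0\}$, and $e_k\ge1$ at lattice points outside $T_k$.

Let $g$ be admissible with $|g|\le1/10$. The barycentric coordinates for $T_k$ are the three expressions in $e_k$ divided by $-R$, $-3R$ and $-3R$. At lattice points outside $T_k$ we therefore have $|g_k|\le(1+4e_k)/10\le e_k-1/2$. Consequently, the convex function
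$$H_k^g=3RL_k+\max(e_k-1/2,\ g_k)$$
equals $3RL_k+g$ at the lattice points of $T_k$, and $3RL_k+e_k-1/2$ at all other lattice points.

Let $(x,y)\in T_j$ with $j\ne k$, and let $t$ be the distance from $x$ to $[3k,3k+3]$. Since $L_{i+1}(x)-L_i(x)=x-3(i+1)$, we have $L_j(x)-L_k(x)\ge t$. Also
$$0\le R-y\le R\min(x-3j,\ 3j+3-x)\le Rt,$$
so $e_k\le3Rt$. At lattice points of $T_j\setminus T_k$ this gives $H_k^g\le3RL_j-1/2<H_j^g$. At a common vertex of $T_j$ and $T_k$, the two functions agree.

Hence $H^g=\max_kH^g_k$ equals $3RL_j+g$ at the lattice points of $T_j$, and $H^g=H^0+g$ on all of $\mathbb Z^2$. Moreover,
$$0\le H_0^0\le H^0\le CK^2\{1+\operatorname{dist}(\cdot,Q)\}.$$
Let $\Lambda$ be a sufficiently large constant multiple of $K^2$. On the lattice, the convex function
$$\max\{H^g/\Lambda,\ \operatorname{dist}(\cdot,Q)-1/2\}$$
then equals its first entry on $Q$, where it is at most $1/2$, and equals its second entry outside $Q$. Let $\Theta$ be this function for $g=0$. For general $g$ it equals $\Theta+g/\Lambda$ on the lattice, which proves the lemma. ∎

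### D.2. Infinitely many chains

For $j\ge1$, put
$$K_j=R^{2^j},\qquad x_j=7\sum_{i<j}K_i,\qquad y_j=(j-1)(R+1).$$
Translate the chain with $K=K_j$ so that its rectangle $Q_j$ has lower left corner $(x_j,y_j)$. Let $\Theta_j$ be the corresponding translate of the function in Lemma D.1. On the quadrant $x,y\ge0$, define
$$\Psi(x,y)=\frac xR+\sum_j\frac{8K_j}R(y-y_j)_++\sum_jK_j^{-2}\Theta_j(x,y).$$
Put $w=e^{-\Psi}$ on the quadrant and $w=0$ elsewhere.

The last series lies between $0$ and $C+(x+y)/R$. Thus $\Psi$ is finite and convex, and $w(z)\le e^{-\|z\|/R}$. The rectangles have disjoint projections on both axes, so $\Theta_i$ is affine on $Q_j$ for $i\ne j$. Therefore $\Psi$ is affine on every triangle of every chain.

We have $j\sum_{i<j}K_i=o(K_j)$. On the two lowest rows of $Q_j$, the three terms of $\Psi$ therefore add up to at most $\{6+8+6+o(1)\}K_j/R$. Write $K=K_j$ and $t=e^{-21K/R}$. For large $j$,
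$$w\ge t\ \text{ on the two lowest rows of }Q_j,\qquad w\le e^{-4K}\ \text{ on the upper half of }Q_j.\tag{D.2}$$

For a summable $u\ge0$, define $\mathsf Su$ by moving all the mass at each spine point, in every chain, to the vertices of its triangle in the proportions (D.1).

**Lemma D.2.** *If $p\in\mathcal P$ and $\log p$ is affine on every triangle, then $\Pi\mathsf Sp=p$.*

**Proof.** Mass moves a bounded distance, so $\mathsf Sp$ has a finite mean. It moves along representations that are tight for $\log p$. Hence, for every $p'\in\mathcal P$,
$$\langle\mathsf Sp,\log p'\rangle\le\langle p,\log p'\rangle\le\langle p,\log p\rangle=\langle\mathsf Sp,\log p\rangle.\qquad∎$$

### D.3. Perturbing one chain

Fix a large $j$ and use the notation of Section D.1 for the $j$th chain. Put
$$\delta=t^22^{-K},\qquad\delta_k=(-1/2)^k\delta,\qquad\delta_{-1-k}=-\delta_k\qquad(0\le k<K).$$
We construct an admissible $g$ with the following effect. When $w$ is replaced by $we^{-g}$, the mass that the $k$th spine sends to $a_k$ is unchanged, and the total it sends to the other two vertices changes by $\delta_k$.

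Write $w_i=w(z_{k,i})$ and
$$A(b)=\sum_{i=0}^R(1-i/R)w_ie^{bi},\qquad N(b)=\sum_{i=0}^R(i/R)w_ie^{bi}.$$
The $w_i$ form a geometric progression. By (D.2), its ratio is at most $(e^{-4K}/t)^{1/R}$, which tends to zero as $j\to\infty$. For large $j$ and $|b|\le1$, we thus have $0\le(\log A)'\le1/2$ and $(\log N)'\ge1$. Also $N(0)\ge t/R$. Hence there is a $b$ with $|b|\le4R\delta/t$ and
$$\frac{N(b)}{A(b)}=\frac{N(0)+\delta_k}{A(0)}.$$
Set $g(z_{k,i})=\log\{A(b)/A(0)\}-bi$. This has the required effect, and $|g|\le C\delta/t$ on the spines.

Next set $g(v_0)=0$. Moving outwards through the triangles in both directions, set
$$g(\text{outer vertex of }T_k)=3g(z_{k,R})-2g(\text{inner vertex of }T_k).$$
By (D.1), these values extend to an admissible function $g^{(j)}$, and
$$|g^{(j)}|\le C2^K\delta/t=Ct.$$
This bound is exponentially small in $K$. By Lemma D.1, there is a $j_0$ such that $|g^{(j)}|\le1$ and $K_j^{-2}\Theta_j+g^{(j)}$ is convex for all $j\ge j_0$.

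### D.4. Proof of Theorem 7

For a binary sequence $\omega=(\omega_j)_{j\ge j_0}$, put
$$u^\omega=w\exp\Big(-\sum_j\omega_jg^{(j)}\Big),\qquad Z^\omega=\sum_zu^\omega(z),\qquad p^\omega=\frac{u^\omega}{Z^\omega},\qquad q^\omega=\mathsf Sp^\omega.$$
The $g^{(j)}$ have disjoint supports, so $c\le Z^\omega\le C$ and $q^\omega(z)\le Ce^{-\|z\|/R}$.

The series of convex extensions of $K_j^{-2}\Theta_j+\omega_jg^{(j)}$ converges on $\mathbb R^2$. Indeed, each term is at least $-K_j^{-2}/2$, and on a unit square it is at most its largest value at a corner. Hence $p^\omega\in\mathcal P_0$. By Lemma D.2, $\Pi q^\omega=p^\omega$.

Let $\omega$ and $\omega'$ differ only in coordinate $j$, with $\omega_j=0$, and put $n_j=16^{K_j}$. All estimates below are uniform in the other coordinates.

*The sampling distributions are close.* Consider $\mathsf Su^{\omega'}-\mathsf Su^\omega$. The spines contribute nothing at any $a_k$. They also contribute nothing at $v_k$ for $|k|<K$, by symmetry and because
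$$\tfrac23\delta_0+\tfrac23\delta_{-1}=0,\qquad\tfrac23\delta_k+\tfrac13\delta_{k-1}=0\quad(1\le k<K).$$
At each of $v_{\pm K}$ they contribute at most $2^{-K}\delta$ in absolute value, and there $\mathsf Su^\omega\ge t/(3R)$. The remaining contributions come from at most $CK$ points of the triangles outside the spines. By (D.2), each is at most $e^{1-4K}$ in absolute value. It follows that
$$|Z^{\omega'}-Z^\omega|\le2^{1-K}\delta+CKe^{-4K}=o(\delta).\tag{D.3}$$
Using $(\sqrt a-\sqrt b)^2\le(a-b)^2/a$ at $v_{\pm K}$, and $(\sqrt a-\sqrt b)^2\le|a-b|$ elsewhere, we also get
$$\sum\Big(\sqrt{\mathsf Su^{\omega'}}-\sqrt{\mathsf Su^\omega}\Big)^2\le C\big(t^316^{-K}+Ke^{-4K}\big)=o(1/n_j).$$
Normalization increases this quantity by at most a constant factor, so $h^2(q^\omega,q^{\omega'})=o(1/n_j)$. The total variation distance between the laws of samples of size $n_j$ is at most $\sqrt{2n_j}\,h(q^\omega,q^{\omega'})=o(1)$.

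*The projections are far apart.* On the spine of $T_0$, the sum $\sum_i(i/R)u(z_{0,i})$ changes by $\delta$. So $|u^{\omega'}-u^\omega|\ge\delta/R$ at some point. Together with (D.3), this gives, for large $j$,
$$l_\infty(p^\omega,p^{\omega'})\ge c\delta\ge cn_j^{-1/4-16/R}\ge2n_j^{-1/4-\varepsilon}.$$

*Choice of a single distribution.* We finish with Le Cam's two-point argument. Let $r_j(\omega)$ be the probability, under sampling from $q^\omega$, that $l_\infty(\widetilde p_{n_j},p^\omega)\ge n_j^{-1/4-\varepsilon}$. The two preceding estimates give
$$r_j(\omega)+r_j(\omega')\ge1-o(1).$$
Let the coordinates of $\omega$ be independent fair bits. Then $\mathbb Er_j(\omega)\ge1/2-o(1)$, and the reverse Fatou lemma gives $\mathbb E\limsup_jr_j(\omega)\ge1/2$. Hence some $\omega$ has $\limsup_jr_j(\omega)\ge1/2$. Take $p_0=q^\omega$. ∎
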